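# Exact Convergence Rates for Stationary Points of ℓ_q-regularized Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression with an $\ell_q$-penalty, $0<q<1$, is a non-convex problem and is solved in practice by iterative thresholding. We ask how well this iteration learns when nothing is assumed about its initial point, and we determine the answer up to logarithmic factors. Let $p$ be the capacity exponent of the kernel, so that $\ell_1$-regularization has the rate exponent $2/(2+p)$. We first prove that all stationary points of the iteration converge to the regression function with the exponent $2q/(2q+(4-3q)p)$. We then show that this is exact for every Matérn kernel, even if the regularization parameter is chosen by an oracle. The exponent depends on the step size. Coordinate descent has a strictly better one, which we also determine and which still falls short of the minimax exponent.

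**Keywords:** Learning Theory, Kernel Regression, $\ell_q$-regularization, Iterative Thresholding, Stationary Point, Lower Bound

## 1. Introduction and Main Results

Let $X\subset\mathbb R^d$ be compact and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$. We denote the marginal by $\rho_X$, the regression function by $f_\rho$, and the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$. For functions or vectors of sample values we write $\langle f,g\rangle_m=\frac1m\sum_j f(x_j)g(x_j)$, with norm $\|\cdot\|_m$. We set $\mathcal E_{\mathbf z}(f)=\|y-f\|_m^2$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

Given a continuous kernel $K$ on $X\times X$, put
$$\kappa=\|K\|_\infty,\qquad K_t=K(\cdot,t),\qquad L_Kg=\int_X K_t\,g(t)\,d\rho_X(t),\qquad f_{\mathbf c}=\sum_{i=1}^m c_iK_{x_i}.$$
Shi, Huang, Feng and Suykens (2019) studied the functional
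$$\mathcal T_\gamma(\mathbf c)=\mathcal E_{\mathbf z}(f_{\mathbf c})+\gamma\|\mathbf c\|_q^q,\qquad 0<q<1 .$$
Extending the method of Xu et al. (2012), they proposed to minimize it by updating all coordinates simultaneously:
$$c_i\ \leftarrow\ \arg\min_{t\in\mathbb R}\big\{(t-c_i-\lambda u_i)^2+\lambda\gamma|t|^q\big\},\qquad u_i=u_i(\mathbf c):=\langle y-f_{\mathbf c},K_{x_i}\rangle_m. \tag{1}$$
The step size satisfies $\lambda\le\frac q2\|\mathbb K\|_2^{-2}$, where $\mathbb K=(K(x_i,x_j)/\sqrt m)_{i,j}$. The largest permitted step is thus at least $q/(2\kappa^2m)$.

The iteration can be started anywhere, but its error analysis requires descent from the $\ell_1$-regularized solution. Other work on the model treats global minimizers (Lin et al., 2014; Wang et al., 2026). This leads to our question: *what convergence rate is guaranteed by the mere fact that the iteration has come to rest?*

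To make this precise, consider for an index $i$ and a number $A>0$ the condition
$$2u_iv\le A^2v^2+\gamma\big(|c_i+v|^q-|c_i|^q\big),\qquad\forall v\in\mathbb R. \tag{2}$$

**Definition 1** *A vector $\mathbf c$ is $\lambda$-stationary if (2) holds for every $i$ with $A=\lambda^{-1/2}$, that is, if $t=c_i$ attains the minimum in (1). The set of such vectors is $\mathcal S(\gamma,\lambda)$. The vector is a coordinatewise minimizer if (2) holds for every $i$ with $A=\|K_{x_i}\|_m$, that is, if no change of a single coordinate decreases $\mathcal T_\gamma$.*

The set $\mathcal S(\gamma,\lambda)$ shrinks as $\lambda$ grows, and $\mathcal S(\gamma,\kappa^{-2})$ contains all coordinatewise minimizers. We treat steps $\lambda\asymp m^{-\theta}$ with $0\le\theta\le1$. Iteration (1) corresponds to $\theta=1$, coordinate descent to $\theta=0$, and updates of $m^\theta$ coordinates at a time to the values in between.

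Our only assumption on the kernel is the capacity condition of Shi et al. (2019). Let $\mathcal B_R$ be the set of finite sums $\sum_jc_jK_{t_j}$ with $t_j\in X$ and $\|\mathbf c\|_1\le R$. Let $\mathcal N_2(\cdot,\epsilon)$ be the supremum of the $L^2$ covering numbers over all empirical measures.

**Assumption 1** *There are $0<p<2$ and $c_{K,p}>0$ such that $\log\mathcal N_2(\mathcal B_1,\epsilon)\le c_{K,p}\epsilon^{-p}$ for all $\epsilon>0$.*

The answer is expressed by the exponents
$$\Theta=\Theta(\theta)=\frac{2q+2(1-\theta)(1-q)p}{2q+(4-3q)p},\qquad \zeta=(2-q)\Theta+(1-q)\theta . \tag{3}$$
They satisfy $0<\Theta(1)<\Theta(0)<\frac2{2+p}$.

**Theorem 2** *Let Assumption 1 hold and let $f_\rho=L_Kg$ with $g\in L^2_{\rho_X}$. Fix $0<q<1$, $0\le\theta\le1$ and $\lambda_0>0$, and take $\gamma=m^{-\zeta}\log m$. Then for $m\ge3$,*
$$\mathbb E\sup_{\mathbf c\in\mathcal S(\gamma,\lambda_0m^{-\theta})}\|\pi_Mf_{\mathbf c}-f_\rho\|_\rho^2\le C(1+\|g\|_\rho^2)\,m^{-\Theta}\log m,$$
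*where $C$ is independent of $m$ and $\rho$.*

The hypothesis on $f_\rho$ is the condition $f_\rho\in\mathcal H_{\widetilde K}$ of Shi et al. (2019). General targets are covered by Theorem 10.

Under the same two hypotheses, Theorem 17 of that paper gives exponents below $\frac2{2+p}-(1-q)$. It needs $q>\frac{2p}{2+p}$ and the $\ell_1$ initialization. Theorem 2 needs neither, and its exponent is always larger, because
$$\frac2{2+p}-\Theta(1)=\frac{8p(1-q)}{(2+p)(2q+(4-3q)p)}<1-q .$$
For $C^\infty$ kernels on a cube, $p$ is arbitrarily small. The rate then improves from $m^{-q+\epsilon}$ for one initial point to $m^{-1+\epsilon}$ for all of them.

For kernels of finite smoothness a gap to $\ell_1$-regularization remains. Our second result shows that this gap cannot be reduced.

**Definition 3** *We call $K(x,t)=\Phi(x-t)$ a Sobolev kernel of order $s>d/2$ if $\Phi:\mathbb R^d\to\mathbb R$ is continuous and integrable with $\widehat\Phi(\omega)\asymp(1+|\omega|^2)^{-s}$.*

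All Matérn kernels, including the exponential kernel, are of this type.

**Theorem 4** *Let $K$ be a Sobolev kernel of order $s$ on $X=[0,1]^d$. Then Assumption 1 holds with $p=d/(2s)$.*

*Fix $0<q<1$, $0\le\theta\le1$ and $\lambda_0>0$. For each large $m$ there is a distribution with uniform marginal, $f_\rho=L_Kg$, $\|g\|_\rho\le1$ and $y=f_\rho(x)\pm\frac12\in[-1,1]$, for which the following holds with probability tending to one. For every $\gamma>0$, the functional $\mathcal T_\gamma$ has a local minimizer $\mathbf c$ with*
$$\|\pi_1f_{\mathbf c}-f_\rho\|_\rho^2\ge C^{-1}m^{-\Theta}(\log m)^{-3-2/p},$$
*where $C$ is independent of $m$ and $\gamma$. If $\theta>0$, then $\mathbf c$ is left unchanged by (1) for every $\lambda\le\lambda_0m^{-\theta}$. If $\theta=0$, then $\mathbf c$ is a coordinatewise minimizer.*

One distribution and one event serve for all $\gamma$, so no choice of $\gamma$ based on $\mathbf z$ and $\rho$ avoids the bound. In this setting $\|\mathbb K\|_2^2\asymp m$ (Lemma 11), so the case $\theta=1$ covers every step permitted in (1).

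The table collects the exponents. Its last column is for the kernel $e^{-|x-t|}$ on $[0,1]$ and $q=\frac12$.

| Estimator | Exponent | Example |
|---|---|---|
| $\ell_1$-regularization (minimax; see Caponnetto and De Vito, 2007) | $\frac{2}{2+p}$ | $4/5$ |
| Coordinate descent, worst initial point (exact) | $\Theta(0)$ | $2/3$ |
| Iteration (1), worst initial point (exact) | $\Theta(1)$ | $4/9$ |
| Earlier bound for (1), $\ell_1$ initial point | $\frac2{2+p}-(1-q)$ | $3/10$ |

The closest earlier results are the following. Loh and Wainwright (2015) and She (2016) bound the error of all stationary points in sparse linear regression, and She also warns against small steps. Both impose conditions that limit collinearity, whereas neighboring kernel sections are almost equal. Pieper and Petrosyan (2020) bound the fitting error of local solutions for concave penalties with finite slope at zero, which excludes $\ell_q$. Zhang et al. (2017) construct design matrices on which separable penalties have poor local minimizers. Theorem 4 is in the same spirit, but it concerns standard kernels on uniform samples and is matched by an upper bound. For $\ell_q$ the difficulty lies in stationarity, since $\mathbf 0$ is always a local minimizer.

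Section 2 describes the stationary points and Section 3 gives the capacity estimates. Theorems 2 and 4 are proved in Sections 4 and 5. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $C$ never depend on $m$, $\gamma$, $\rho$ or the sample.

## 2. Preliminaries

### 2.1. Stationary points of the thresholding iteration

Let $\lambda<\|\mathbb K\|_2^{-2}$. Comparison with $t=c_i$ shows that a step of (1) with increment $\mathbf v$ decreases $\mathcal T_\gamma$ by at least $(\lambda^{-1}-\|\mathbb K\|_2^2)\|\mathbf v\|_2^2$. Hence the iterates are bounded and their increments tend to zero. Passing to the limit in (1), we see that every cluster point lies in $\mathcal S(\gamma,\lambda)$.

The next lemma is standard; compare Xu et al. (2012), Zeng et al. (2015) and, for cardinality constraints, Beck and Eldar (2013). Put
$$\nu=\frac{2-2q}{2-q},\qquad a_q=\Big(1-\frac q2\Big)(1-q)^{\frac{q-1}{2-q}},\qquad \tau(\gamma,A)=a_q\gamma^{1/(2-q)}A^\nu .$$

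**Lemma 5** *If $c_i=0$, then (2) is equivalent to $|u_i|\le\tau(\gamma,A)$. If $c_i\ne0$, then (2) implies*
$$2u_ic_i=q\gamma|c_i|^q\qquad\text{and}\qquad|u_i|\le\frac q{2-q}\,\tau(\gamma,A).$$

**Proof** The first claim holds because $\min_{v>0}(A^2v+\gamma v^{q-1})=2\tau(\gamma,A)$. If $c_i\neq0$, differentiating (2) at $v=0$ gives the identity. The choice $v=-c_i$ then gives $|c_i|^{2-q}\ge(1-q)\gamma/A^2$. Insert this into $|u_i|=\frac q2\gamma|c_i|^{q-1}$. ■

In particular, the local minimizer $\mathbf 0$ need not be stationary. The assertion in Proposition 5(i) of Shi et al. (2019), that local minimizers are stationary, therefore holds only for the non-zero coordinates. We do not use it.

### 2.2. Framework of error analysis

The following inequality takes the place of global optimality. It is the analogue of the estimate of Pieper and Petrosyan (2020), with the threshold $\tau$ replacing the slope of the penalty at zero.

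**Proposition 6** *For $\mathbf c\in\mathcal S(\gamma,\lambda)$, $\tau=\tau(\gamma,\lambda^{-1/2})$ and every $\mathbf a\in\mathbb R^m$,*
$$\mathcal E_{\mathbf z}(f_{\mathbf c})+q\gamma\|\mathbf c\|_q^q\le\mathcal E_{\mathbf z}(f_{\mathbf a})+2\tau\|\mathbf a\|_1 .$$

**Proof** By convexity and Lemma 5,
$$\mathcal E_{\mathbf z}(f_{\mathbf a})-\mathcal E_{\mathbf z}(f_{\mathbf c})\ge2\sum_iu_i(c_i-a_i)\ge q\gamma\|\mathbf c\|_q^q-2\tau\|\mathbf a\|_1.\qquad ■$$

Taking $\mathbf a=\mathbf 0$ shows that $\mathcal S(\gamma,\lambda)$ is bounded. Its graph in $\mathbf z$ is closed, so the supremum in Theorem 2 is measurable. An empty supremum is read as zero.

The threshold $\tau$ will act as the bias. The variance will be governed by
$$n(\gamma)=\big(\gamma m^{1-q/2}\big)^{-1/(q\alpha)},\qquad \alpha=\frac1p-\frac12>0 .$$
From (3) one checks that $\zeta=1-\frac q2+q\alpha(1-\Theta)$. Therefore the two quantities balance at $\gamma=m^{-\zeta}$:
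$$\frac{n(m^{-\zeta})}m=m^{-\Theta},\qquad \tau(m^{-\zeta},m^{\theta/2})=a_qm^{-\Theta}. \tag{4}$$

## 3. Capacity of the hypothesis space under ℓ_q-constraint

If $I$ indexes the $n$ largest entries of $\mathbf c$ in modulus, every other entry has modulus at most $n^{-1/q}\|\mathbf c\|_q$. This gives Stechkin's inequality
$$\sum_{i\notin I}|c_i|\le n^{1-1/q}\|\mathbf c\|_q . \tag{5}$$
We handle the large entries by conditioning, as in sample compression (Littlestone and Warmuth, 1986). For the others we use the following case of Proposition 6 in Wu et al. (2007).

**Lemma 7** *Let $0<p<2$. Suppose that $\log\mathcal N_2(\mathcal G,\epsilon)\le a\epsilon^{-p}$ for all $\epsilon>0$, and that $\|\phi\|_\infty\le B$ and $\mathbb E\phi^2\le B\,\mathbb E\phi$ for all $\phi\in\mathcal G$. Then, for $l$ independent observations and $t>0$, with probability at least $1-e^{-t}$,*
$$\tfrac12\mathbb E\phi\le\frac1l\sum_{j=1}^l\phi(z_j)+C_{p,B}\Big\{\Big(\frac al\Big)^{2/(2+p)}+\frac tl\Big\},\qquad\forall\phi\in\mathcal G.$$

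**Proposition 8** *Let Assumption 1 hold and put $D(\mathbf c)=(m^{q/2}\|\mathbf c\|_q^q)^{1/(1+q\alpha)}$. With probability at least $1-1/m$, all $\mathbf c\in\mathbb R^m$ satisfy*
$$\tfrac12\|\pi_Mf_{\mathbf c}-f_\rho\|_\rho^2\le\mathcal E_{\mathbf z}(f_{\mathbf c})-\mathcal E_{\mathbf z}(f_\rho)+C\big(1+D(\mathbf c)\big)\frac{\log m}m .$$

**Proof** Fix $1\le n\le m/2$ and a set $I$ of $n$ indices. Fix also a vector $\mathbf w$ supported in $I$, whose entries lie in $m^{-2}\mathbb Z$ and have modulus at most $m^{1/q+\alpha}$. For each $n$ there are at most $m^{Cn}$ pairs $(I,\mathbf w)$. Put $R_n=n^{1+\alpha}m^{-1/2}$.

Condition on the observations indexed by $I$. Apply Lemma 7 to the other $m-n$ observations and to the functions
$$\phi=(y-F(x))^2-(y-f_\rho(x))^2,\qquad F\in\pi_M(f_{\mathbf w}+\mathcal B_{R_n}).$$
Here $\mathbb E\phi=\|F-f_\rho\|_\rho^2$, $B=16M^2$ and $a\lesssim R_n^p$. Note that $(R_n^p/m)^{2/(2+p)}=n/m$. Restoring the omitted observations changes the average of $\phi$ by $O(n/m)$. Take $t=C'n\log m$ with $C'$ large. A union bound shows that, with probability at least $1-1/m$,
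$$\tfrac12\|F-f_\rho\|_\rho^2\le\mathcal E_{\mathbf z}(F)-\mathcal E_{\mathbf z}(f_\rho)+C\,\frac{n\log m}m \tag{6}$$
for all such $n,I,\mathbf w,F$.

Given $\mathbf c$, let $n=\lfloor D(\mathbf c)\rfloor+1$, so that $\|\mathbf c\|_q\le n^{1/q+\alpha}m^{-1/2}$. If $n>m/2$, the claim is trivial, since its left side is at most $2M^2$ and $\mathcal E_{\mathbf z}(f_\rho)\le4M^2$.

Otherwise, round the $n$ largest entries toward zero to obtain $\mathbf w$. By (5), the remaining entries define an element of $\mathcal B_{R_n}$. Thus $\pi_Mf_{\mathbf c}$ is uniformly within $\kappa/m$ of a function $F$ satisfying (6). The claim follows because $\mathcal E_{\mathbf z}(\pi_Mf_{\mathbf c})\le\mathcal E_{\mathbf z}(f_{\mathbf c})$. ■

For Sobolev kernels we also need the covering numbers $\mathcal N_\infty$ in the uniform norm on $X=[0,1]^d$. The reproducing kernel Hilbert space of such a kernel on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with an equivalent norm $\|\cdot\|_K$ (Wendland, 2005). Let $\mathcal F_R$ be the set of finite sums $\sum_j c_jK_{t_j}$ with $t_j\in X$ and $\|\mathbf c\|_q\le R$.

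**Lemma 9** *Let $K$ be a Sobolev kernel and $p=d/(2s)$. Define $\bar p<q$ by $1/\bar p=1/p+1/q-1$. Then*
$$\log\mathcal N_\infty(\mathcal B_1,\epsilon)\lesssim\epsilon^{-p},\qquad\log\mathcal N_\infty(\mathcal F_R,\epsilon)\lesssim(R/\epsilon)^{\bar p}\log(2+R/\epsilon).$$
*In particular, Assumption 1 holds.*

**Proof** The restriction map $H^s(\mathbb R^d)\to C(X)$ has entropy numbers $O(n^{-s/d})$ (Edmunds and Triebel, 1996). For an operator on a Hilbert space, such a polynomial bound passes to the adjoint (Artstein et al., 2004). Here the adjoint sends $\delta_t$ to $K_t$. So $\mathcal B_1$ is covered by $\exp(C\eta^{-d/s})$ balls of radius $\eta$ in $\|\cdot\|_K$. Each of these is covered by $\exp(C\eta^{-d/s})$ uniform balls of radius $\eta^2$. Taking $\eta=\sqrt\epsilon$ proves the first bound.

For the second, we may assume $R=1$ and $\epsilon<\kappa$. Let $n=\lceil\epsilon^{-\bar p}\rceil$. Since $2s>d$, the function $\Phi$ is Hölder continuous. Discretizing the coefficients and centers of the $n$ largest terms therefore costs $O(n\log(2+1/\epsilon))$ in entropy. By (5), the other terms cost $O((n^{1-1/q}/\epsilon)^p)=O(n)$. ■

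## 4. Convergence analysis

**Theorem 10** *Let Assumption 1 hold and $m\geq3$. Let $\gamma,\lambda>0$, $\tau=\tau(\gamma,\lambda^{-1/2})$ and $N=n(\gamma/\log m)$. For every $g\in L^2_{\rho_X}$,*
$$\mathbb E\sup_{\mathbf c\in\mathcal S(\gamma,\lambda)}\|\pi_Mf_{\mathbf c}-f_\rho\|_\rho^2\lesssim\|L_Kg-f_\rho\|_\rho^2+\tau\|g\|_\rho+\frac{\|g\|_\rho^2}m+\frac{(1+N)\log m}m .$$

**Proof** Following Guo and Shi (2013), we compare with $a_i=g(x_i)/m$. Put
$$W=\mathcal E_{\mathbf z}(f_{\mathbf a})-\mathcal E_{\mathbf z}(f_\rho)+2\tau\|\mathbf a\|_1\ \ge\ -4M^2 .$$
With $D=D(\mathbf c)$ we have $\gamma\|\mathbf c\|_q^q=\frac{D\log m}m(D/N)^{q\alpha}$. On the event of Proposition 8, Proposition 6 therefore gives, for all $\mathbf c\in\mathcal S(\gamma,\lambda)$,
$$\tfrac12\|\pi_Mf_{\mathbf c}-f_\rho\|_\rho^2\le W+\frac{\log m}m\Big\{C+D\big(C-q(D/N)^{q\alpha}\big)\Big\}\le W+C'\frac{(1+N)\log m}m .$$
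Off that event, the final bound holds with an extra $6M^2$, which contributes $O(1/m)$ to the expectation.

It remains to bound $\mathbb EW$. Clearly $\mathbb E\|\mathbf a\|_1\le\|g\|_\rho$. As $f_{\mathbf a}$ depends only on the inputs,
$$\mathbb E\big[\mathcal E_{\mathbf z}(f_{\mathbf a})-\mathcal E_{\mathbf z}(f_\rho)\big]=\mathbb E\big(f_{\mathbf a}(x_1)-f_\rho(x_1)\big)^2 .$$
Given $x_1$, the variables $g(x_i)K(x_1,x_i)-L_Kg(x_1)$, $i\ge2$, are independent and centered. Hence $\mathbb E(f_{\mathbf a}(x_1)-L_Kg(x_1))^2\le4\kappa^2\|g\|_\rho^2/m$, and the theorem follows. ■

**Proof of Theorem 2** By (4), the chosen parameters give $N=m^{1-\Theta}$ and $\tau\lesssim m^{-\Theta}\log m$. Apply Theorem 10. ■

## 5. Optimality analysis

In this section $K$ is a Sobolev kernel, $\rho_X$ is uniform on $[0,1]^d$, $\pi=\pi_1$, and $m$ is large. "With high probability" means with probability tending to one. For $\gamma\ge m^{-\zeta}$ we construct a stationary point that misses the signal. For $\gamma<m^{-\zeta}$ we show that the global minimizer fits too much noise.

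Put $A_i=\|K_{x_i}\|_m$ if $\theta=0$, and $A_i=(m^\theta/(2\lambda_0))^{1/2}$ if $\theta>0$. In both cases $A_i\ge\|K_{x_i}\|_m$. The last two assertions of Theorem 4 follow once we know that
$$\text{(2) holds with }A=A_i\text{ for every }i. \tag{7}$$
Indeed, for $\theta>0$ we have $A_i^2<1/\lambda$, so $c_i$ is then the unique minimizer in (1).

### 5.1. Constructing the distribution

Call the inputs *regular* if they are distinct and each dyadic subcube of $X$ of volume $v\ge(\log m)^2/m$ contains between $mv/2$ and $2mv$ of them. By Chernoff's bound this holds with high probability. A *dyadic size* is an integer $n=2^{jd}\le m/(\log m)^3$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$, with orthonormal eigenfunctions $e_j$. Let $G=(K(x_i,x_j)/m)_{i,j}$. The next lemma is proved in the Appendix.

**Lemma 11** *We have $\mu_n\gtrsim n^{-1/p}$ for all $n$. For regular inputs and dyadic sizes $n$, the following hold.*

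*(i) The $n$-th largest eigenvalue of $G$ is $\gtrsim n^{-1/p}$. Moreover, $\|\mathbb K\|_2^2\asymp m$ and $\|K_{x_i}\|_m\gtrsim1$ for all $i$.*

*(ii) If $n$ exceeds a constant, there are a set $J$ of $n$ indices and vectors $\mathbf b^1,\dots,\mathbf b^m$ supported in $J$ such that*
$$\|\mathbf b^i\|_1\le2,\qquad\|\mathbf b^i\|_0\lesssim1,\qquad\|K_{x_i}-f_{\mathbf b^i}\|_m\lesssim n^{-\alpha}.$$

Let $k=\lceil(m^\Theta(\log m)^{3+2/p})^{p/2}\rceil$ and $\sigma=\sigma_0k^{-1/p}$. The constant $\sigma_0$ is chosen so that $\sigma\le\mu_k\min\{1,1/(2\kappa)\}$. Since $\Theta<2/(2+p)$,
$$\sigma^2\asymp m^{-\Theta}(\log m)^{-3-2/p},\qquad k/m\lesssim\sigma^2 . \tag{8}$$
With independent uniform signs $\varepsilon_j$ and independent symmetric noise $\xi_i=\pm\frac12$, define
$$f_\rho=\frac\sigma{\sqrt k}\sum_{j=1}^k\varepsilon_je_j,\qquad y_i=f_\rho(x_i)+\xi_i .$$
Then $\|f_\rho\|_\rho=\sigma$ and $f_\rho=L_Kg$ with $\|g\|_\rho\le\min\{1,1/(2\kappa)\}$. In particular $|y_i|\le1$. Until the last step of the proof, probabilities include the signs.

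Let $\Gamma=(\langle e_i,e_j\rangle_m)_{i,j\le k}$. Mercer's theorem gives $\sum_{j\le k}e_j^2\le\kappa/\mu_k$, so
$$\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le\frac{k\kappa}{m\mu_k}\lesssim\sigma\to0 .$$
From now on we work on the event that the inputs are regular and $\|\Gamma\|_2\le2$. On it, $\|f_\rho\|_m^2\le2\sigma^2$.

### 5.2. Underfitting for large γ

Fix a dyadic size $n\asymp k/(\log m)^2$. Take $J$ and $\mathbf b^i$ from Lemma 11(ii), with error bound $\delta\asymp n^{-\alpha}$. Set
$$V=\frac{2\sigma^2}k+\frac1{4m},\qquad\Lambda=64V\log m .$$
By (8) we have $V\lesssim\sigma^2/k$. Since $k^{-2\alpha-1}\asymp\sigma^2$, it follows that
$$\delta\sqrt\Lambda\lesssim\sigma^2(\log m)^{2/p-1/2}=o(m^{-\Theta}). \tag{9}$$
For an index set $S$, let $P_S$ be the orthogonal projection of $\mathbb R^m$ onto the span of the sample values of $K_{x_i}$, $i\in S$.

**Lemma 12** *With high probability, both of the following hold.*

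*(i) $\|P_Sy\|_m^2\le\Lambda|S|/2$ for every $S$.*

*(ii) $\|\pi f_{\mathbf c}-f_\rho\|_\rho\ge\sigma/2$ whenever $\|\mathbf c\|_0\le3n$ and $\|\mathbf c\|_\infty\le m^{\zeta/q}$.*

**Proof** Condition on the inputs. If $\|v\|_m=1$, then $\langle y,v\rangle_m$ is a Rademacher sum of variance at most $V$. Hoeffding's inequality on a $\frac12$-net of the unit sphere in the range of $P_S$ gives
$$\mathbb P\{\|P_Sy\|_m^2>\Lambda|S|/2\}\le5^{|S|}e^{-\Lambda|S|/(16V)}=(5m^{-4})^{|S|}.$$
The sum over non-empty $S$ tends to zero, which proves (i).

The functions $\pi f_{\mathbf c}$ in (ii) have a uniform $\frac1m$-net of size $e^{Cn\log m}=e^{o(k)}$ that does not depend on the signs. For a fixed $F$, Hoeffding's inequality shows that the projection of $f_\rho$ onto $\mathbb RF$ in $L^2_{\rho_X}$ has norm above $\sigma/2$ with probability at most $2e^{-k/8}$. Otherwise $\|F-f_\rho\|_\rho\ge\sqrt3\,\sigma/2$. A union bound proves (ii), since $1/m=o(\sigma)$. ■

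**Proposition 13** *With high probability, for every $\gamma\ge m^{-\zeta}$ there is a local minimizer $\mathbf c$ of $\mathcal T_\gamma$ satisfying (7) and $\|\pi f_{\mathbf c}-f_\rho\|_\rho\ge\sigma/2$.*

**Proof** We add to $\mathcal T_\gamma$ a price for non-zero coefficients. It will be high enough to keep the support small, and low enough for the minimizer to satisfy (7).

Let $\eta>0$ be a small constant, chosen below. Partition $X$ into a fixed number of cells such that $\|K_x-K_t\|_\infty\le\eta$ whenever $x,t$ lie in the same cell. Define
$$N(\mathbf c)=\sum_{\text{cells }Q}\big(\#\{i\notin J:\ x_i\in Q,\ c_i\ne0\}-1\big)_+ .$$
Thus the indices in $J$ are free of charge, and so is one further index in each cell. The functional $\mathcal T_\gamma+\Lambda N$ is lower semicontinuous and coercive. Let $\mathbf c$ be a global minimizer of it, with support $S$.

*The error.* Comparison with $\mathbf 0$ and Lemma 12(i) give
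$$\Lambda N(\mathbf c)\le\mathcal T_\gamma(\mathbf 0)-\mathcal T_\gamma(\mathbf c)\le\|P_Sy\|_m^2\le\Lambda|S|/2 .$$
Since $|S|\le N(\mathbf c)+n+\#\{\text{cells}\}$, we get $|S|\le3n$. Also $\gamma\|\mathbf c\|_q^q\le\mathcal T_\gamma(\mathbf 0)\le1$. Hence Lemma 12(ii) applies.

*Local minimality.* The function $N$ is monotone in the support, so $\mathbf c$ minimizes $\mathcal T_\gamma$ among vectors supported in $S$. Near $\mathbf c$, adding a vector $\mathbf v$ supported off $S$ changes the loss by $O(\|\mathbf v\|_1)$ and raises the penalty by $\gamma\|\mathbf v\|_q^q$. The latter dominates for small $\mathbf v$. So $\mathbf c$ is a local minimizer of $\mathcal T_\gamma$.

*Stationarity.* If changing $c_i$ cannot increase $N$, then (2) holds with $A=\|K_{x_i}\|_m$, and hence with $A_i$. In the remaining case, $i\notin J\cup S$ and the cell of $x_i$ contains a point $x_j$ with $j\in S\setminus J$. By Lemma 5 we must show that $|u_i|\le\tau(\gamma,A_i)$.

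Consider any $\mathbf v$ with $\|\mathbf v\|_q^q\lesssim1$ and $\|f_{\mathbf v}\|_m\le A$. Suppose that $N(\mathbf c+t\mathbf v)\le N(\mathbf c)+\iota$ for all $t$, where $\iota\in\{0,1\}$. Minimality of $\mathbf c$ and subadditivity of $|\cdot|^q$ give, for $t>0$,
$$2t\,|\langle y-f_{\mathbf c},f_{\mathbf v}\rangle_m|\le t^2A^2+C\gamma t^q+\iota\Lambda .$$
Taking $t=\max\{(\gamma/A^2)^{1/(2-q)},\sqrt{\iota\Lambda}/A\}$, we obtain
$$|\langle y-f_{\mathbf c},f_{\mathbf v}\rangle_m|\lesssim\gamma^{1/(2-q)}A^\nu+A\sqrt{\iota\Lambda}. \tag{10}$$

Let $\mathbf 1_i$ be the $i$-th unit vector and write
$$\mathbf 1_i-\mathbf 1_j=(\mathbf 1_i-\mathbf b^i)-(\mathbf 1_j-\mathbf b^j)+(\mathbf b^i-\mathbf b^j).$$
For large $m$ we have $\delta\le\eta$. So (10) applies to the three terms with $(A,\iota)=(\delta,1)$, $(\delta,0)$ and $(3\eta,0)$. This yields
$$|u_i-u_j|\lesssim\gamma^{1/(2-q)}\eta^\nu+\delta\sqrt\Lambda .$$
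Changing $c_j$ cannot increase $N$, and $c_j\ne0$. By Lemma 5,
$$|u_j|\le\tfrac q{2-q}\,\tau(\gamma,\|K_{x_j}\|_m)\le\tfrac q{2-q}\,\tau(\gamma,A_i)+a_q\gamma^{1/(2-q)}\eta^\nu .$$
Finally $A_i\gtrsim m^{\theta/2}\ge1$, so $\tau(\gamma,A_i)\gtrsim m^{-\Theta}$ by (4). Together with (9), this gives
$$|u_i|\le\Big(\frac q{2-q}+C\eta^\nu+o(1)\Big)\tau(\gamma,A_i),$$
with $C$ independent of $\eta$ and $o(1)$ uniform in $\gamma$. Since $q/(2-q)<1$, a small $\eta$ proves (7). ■

### 5.3. Overfitting for small γ

Write $\Delta(\gamma)=\mathcal T_\gamma(\mathbf 0)-\min\mathcal T_\gamma$. This quantity is non-increasing in $\gamma$.

**Lemma 14** *Fix $0<\epsilon<\Theta$. With high probability, $\Delta(\gamma)\gtrsim n(\gamma)/m$ for all $\gamma$ with $m^{1-\Theta}\le n(\gamma)\le m^{1-\epsilon}$.*

**Proof** Let $l\in[m^{(1-\Theta)/2},m^{1-\epsilon}]$ be a dyadic size. Apply Lemma 11(ii) with $n=C_1l$, where $C_1$ is a large fixed power of $2^d$. Let $B$ be the matrix with columns $\mathbf b^i$. Then $\|G-GB\|_F\lesssim n^{-\alpha}$, so the singular value of $G-GB$ of index $l/2$ is $\lesssim C_1^{-\alpha}l^{-1/p}$. By Lemma 11(i) and Weyl's inequality, the singular value of $GB$ of index $l/2$ is $\gtrsim l^{-1/p}$.

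Let $P$ project onto the leading $l/2$ left singular vectors of $GB$. Then $Py=GB\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|_m\lesssim l^{1/p}\|Py\|_m$. Put $\mathbf v=B\mathbf w/m$. This vector has at most $n$ non-zero entries, $\|\mathbf v\|_1\le2\|\mathbf w\|_m$, and $f_{\mathbf v}=Py$ on the sample. Thus
$$\Delta(\gamma)\ge\|Py\|_m^2-\gamma\|\mathbf v\|_q^q,\qquad\|\mathbf v\|_q^q\le n^{1-q}\|\mathbf v\|_1^q\lesssim l^{1-q/2+q\alpha}\|Py\|_m^q .$$

Given the inputs and the signs, $\|Py\|_2^2$ has mean $\|Pf_\rho\|_2^2+l/8$ and variance at most $\|Pf_\rho\|_2^2+l/16$. By Chebyshev's inequality, $\|Py\|_m^2\ge l/(16m)$ with probability at least $1-32/l$. So with high probability this holds for all the sizes $l$, and then
$$\gamma\|\mathbf v\|_q^q\lesssim\big(l/n(\gamma)\big)^{q\alpha}\|Py\|_m^2 .$$
Choose $l$ comparable to a sufficiently small constant multiple of $n(\gamma)$. ■

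The next lemma converts correlation with the noise into population error. Part (ii) is related to the inconsistency of kernel interpolation (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023), and its proof borrows their comparison with bump functions. Both parts are proved in the Appendix.

**Lemma 15** *There is $\epsilon_0>0$ such that, for every fixed $b>0$, the following hold with high probability.*

*(i) For all $R\in[m^{-1},m^b]$ and $F\in\pi(\mathcal F_R)$,*
$$\langle\xi,F\rangle_m\lesssim\log m\,\Big\{\frac{R^{\bar p/2}\|F\|_\rho^{1-\bar p/2}}{\sqrt m}+\frac{1+R^{\bar p}}m\Big\}.$$

*(ii) For all $\mathbf c$ with $\|f_{\mathbf c}\|_m\le2$ and $\|\pi f_{\mathbf c}\|_\rho^2\le m^{-\Theta}$, we have $\langle\xi,\pi f_{\mathbf c}\rangle_m\lesssim m^{-\epsilon_0}$.*

**Proposition 16** *With high probability, for every $0<\gamma<m^{-\zeta}$, every global minimizer $\mathbf c$ of $\mathcal T_\gamma$ satisfies $\|\pi f_{\mathbf c}-f_\rho\|_\rho\ge\sigma$.*

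**Proof** Let $F=\pi f_{\mathbf c}$. By (8) and $p<1$, it suffices to prove $\|F\|_\rho^2\gtrsim m^{-\Theta}(\log m)^{-4}$. Since $\mathcal E_{\mathbf z}(F)\le\mathcal E_{\mathbf z}(f_{\mathbf c})$ and $\|f_\rho\|_m^2\le2\sigma^2$,
$$\Delta(\gamma)+\gamma\|\mathbf c\|_q^q\le2\langle y,F\rangle_m-\|F\|_m^2\le2\langle\xi,F\rangle_m+2\sigma^2 . \tag{11}$$
Put $\epsilon=\frac12\min\{\epsilon_0,\Theta\}$ and $r=n(\gamma)/m$. By (4), $r>m^{-\Theta}$.

Suppose first that $r>m^{-\epsilon}$. Lemma 14 and monotonicity give $\Delta(\gamma)\gtrsim m^{-\epsilon}$, so $\langle\xi,F\rangle_m\gtrsim m^{-\epsilon}$ by (11). As $\|f_{\mathbf c}\|_m\le2\|y\|_m\le2$, Lemma 15(ii) forces $\|F\|_\rho^2>m^{-\Theta}$.

Now let $r\le m^{-\epsilon}$. Put $w=1+\gamma\|\mathbf c\|_q^q/r$ and
$$R=(wr/\gamma)^{1/q}=w^{1/q}r^{1/2}n(\gamma)^{1/\bar p}\ \ge\ \|\mathbf c\|_q .$$
Since $wr\le2$ and $1\le n(\gamma)\le m$, we have $R\in[m^{-1},m^b]$ for a fixed $b$. Since $\bar p<q$, we have $R^{\bar p}\le wm\,r^{1+\bar p/2}$. Lemma 14, (11) and Lemma 15(i) now give
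$$wr\lesssim\sigma^2+\frac{\log m}m+wr\log m\,\Big\{\big(\|F\|_\rho^2/r\big)^{1/2-\bar p/4}+r^{\bar p/2}\Big\}.$$
The terms not involving $F$ are $o(wr)$, uniformly in $\gamma$. As $1/2-\bar p/4>1/4$, we conclude that $\|F\|_\rho^2\gtrsim r(\log m)^{-4}$. ■

**Proof of Theorem 4** Assumption 1 follows from Lemma 9. A global minimizer is a local minimizer and satisfies (7). Hence Propositions 13 and 16, together with (8), give the assertion for all $\gamma>0$, with probability tending to one on average over the signs. For each $m$, fix signs for which the probability is at least this average. ■

## 6. Conclusion

Iterative $\ell_q$-thresholding needs no special initialization in order to learn. For $C^\infty$ kernels, all its stationary points have an almost parametric rate. For Sobolev kernels, the worst stationary point has the exponent $\Theta(\theta)$ in (3). Non-convexity therefore has a polynomial statistical cost, which grows as the step size shrinks.

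Our upper and lower bounds differ by a power of $\log m$. The lower bound concerns the worst initial point, and leaves open whether a particular one, such as $\mathbf 0$ or the $\ell_1$ solution, gives (1) a better exponent.

## Appendix A.

We use two standard estimates. Let $0<h\le1$ and $\varphi\in C_c^\infty(\mathbb R^d)$. If the functions $\varphi((\cdot-t_j)/h)$ have disjoint supports, then
$$\Big\|\sum_ja_j\varphi((\cdot-t_j)/h)\Big\|_K^2\lesssim h^{d-2s}\sum_ja_j^2 . \tag{12}$$
This is immediate for Sobolev norms of integer order, and follows in general by interpolation.

Next, let $Q$ run over a grid of cubes of side $h$ in $\mathbb R^d$. For $f\in H^s(\mathbb R^d)$,
$$h^d\sum_Q\sup_Q|f|^2\lesssim\int|\widehat f(\omega)|^2(1+h|\omega|)^{2s}\,d\omega . \tag{13}$$
By scaling it suffices to take $h=1$. Choose one point in each cube. The Matérn kernel that reproduces $H^s$ is bounded and decays exponentially. Its Gram matrix at these points therefore has bounded norm by the Schur test, and (13) follows by duality.

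Throughout the appendix, $L=\lceil2s\rceil$.

### A.1. Proof of Lemma 11

Divide $X$ into $n$ dyadic cubes of side $h=n^{-1/d}$. In each, place a bump equal to one on the concentric cube of side $h/2$. By (12) and regularity, every $f$ in the span of these bumps satisfies
$$\|f\|_\rho^2\gtrsim h^{2s}\|f\|_K^2,\qquad\|f\|_m^2\gtrsim h^{2s}\|f\|_K^2 .$$
The non-zero eigenvalues of $L_K$ and $G$ are those of the forms $\|f\|_\rho^2$ and $\|f\|_m^2$ relative to $\|f\|_K^2$. As $h^{2s}=n^{-1/p}$, the min-max principle gives both eigenvalue bounds. For $\mu_n$, monotonicity extends the bound from powers of $2^d$ to all $n$.

The case $n=1$ gives $\|\mathbb K\|_2^2=m\|G\|_2^2\asymp m$. Also $K_{x_i}\ge\Phi(0)/2$ on a dyadic cube of fixed size containing $x_i$, so $\|K_{x_i}\|_m\gtrsim1$.

For (ii), let $J$ contain one sample index from each cube. For small $h$ we apply local polynomial reproduction (Wendland, 2005; Lemma 12 of Shi et al., 2019). It provides weights with $\sum_{j\in J}|b_j^i|\le2$, vanishing unless $|x_j-x_i|\lesssim h$, such that $\sum_jb_j^i\,\wp(x_j)=\wp(x_i)$ for all polynomials $\wp$ of degree at most $L$. In particular $\|\mathbf b^i\|_0\lesssim1$.

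Let $\psi=K_{x_i}-f_{\mathbf b^i}$. Taylor expansion of $t\mapsto e^{-\mathrm i\omega\cdot t}$ at $x_i$ gives $|\widehat\psi(\omega)|\lesssim|\omega|^{-2s}\min\{1,h|\omega|\}^L$. By regularity and (13),
$$\|\psi\|_m^2\lesssim h^{4s-d}\int|\omega|^{-4s}\min\{1,|\omega|\}^{2L}(1+|\omega|)^{2s}\,d\omega\lesssim n^{-2\alpha}.$$
The integral is finite because $L\ge2s>d$. ■

### A.2. Proof of Lemma 15

**Part (i).** It suffices to let $R$ be a power of two. Let $\epsilon_j=2^{-j}$ for $0\le j\le\lceil\log_2m\rceil$. By Lemma 9, choose uniform $\epsilon_j$-nets of $\pi(\mathcal F_R)$ consisting of functions bounded by one. When $\epsilon_j\ge\kappa R$, take the net $\{0\}$.

Given $F$, let $\tilde F_j$ be a net point within $\epsilon_j$ of $F$, and put $F_j=\operatorname{sgn}(\tilde F_j)(|\tilde F_j|-\epsilon_j)_+$. Then $F_0=0$, $|F_j|\le|F|$ and $\|F-F_j\|_\infty\le2\epsilon_j$. The increments $H_j=F_j-F_{j-1}$ thus satisfy
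$$\|H_j\|_\infty\le6\epsilon_j,\qquad\|H_j\|_\rho\le6\min\{\epsilon_j,\|F\|_\rho\}.$$

If $\epsilon_j\ge\kappa R$, then $H_j=0$. Otherwise $H_j$ ranges over a deterministic set of size at most $e^{t_j}/m$, where $t_j=C(R/\epsilon_j)^{\bar p}\log m$. By Bernstein's inequality, outside an event of probability $O((\log m)^2/m)$, all increments satisfy
$$\langle\xi,H_j\rangle_m\lesssim\|H_j\|_\rho\sqrt{t_j/m}+\epsilon_jt_j/m .$$
Sum over $j$, using
$$\sum_j\min\{\epsilon_j,\|F\|_\rho\}\,\epsilon_j^{-\bar p/2}\lesssim\|F\|_\rho^{1-\bar p/2},\qquad\sum_j\epsilon_j^{1-\bar p}\lesssim1 .$$
The remainder at the finest level contributes $O(1/m)$. This proves (i).

**Part (ii).** Put $\eta=\min\{\Theta/8,1/d\}$, $h=m^{-(1+\eta)/d}$ and $h'=m^{-(1+2\eta)/d}$. Let $I$ be the set of $i$ such that $x_i$ is farther than $h$ from $\partial X$ and from all other inputs. Then $\mathbb E(m-|I|)\lesssim m(mh^d+h)\lesssim m^{1-\eta}$. So $m-|I|\le m^{1-\eta/2}$ with high probability.

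Let $\mathcal V$ be the span of the $K_{x_i}$, and let $\mathcal W$ be its subspace of functions vanishing at $x_i$ for all $i\in I$. As $K$ is strictly positive definite, $\dim\mathcal W=m-|I|$. Write $f=f_{\mathbf c}$ as $f_1+f_2$, where $f_2\in\mathcal W$ and $f_1\in\mathcal V$ vanishes at $x_i$ for $i\notin I$. Each element of $\mathcal V$ is the interpolant of least norm of its own sample values. Comparing $f_1$ with a sum of bumps of radius $h/2$, we get from (12)
$$\|f_1\|_K^2\lesssim mh^{d-2s}.$$

For $|t|\le h'$, let $\nabla_tf(x)=\sum_{l=0}^L(-1)^l\binom Llf(x+lt)$. Solve $\nabla_tf=\nabla_tf_1+\nabla_tf_2$ for the term $l=0$, and use $|\pi(a+a')-\pi(a)|\le2\min\{1,|a'|\}$. This gives, for $i\in I$,
$$|\pi f(x_i)-\pi\nabla_tf_2(x_i)|\lesssim|\nabla_tf_1(x_i)|+\sum_{l=1}^L|\pi f(x_i+lt)| .$$
Put $Z_t=\sup_{w\in\mathcal W}\frac1m\sum_{i\in I}\xi_i\,\pi\nabla_tw(x_i)\ge0$. Then
$$\langle\xi,\pi f\rangle_m\lesssim m^{-\eta/2}+Z_t+\frac1m\sum_{i\in I}|\nabla_tf_1(x_i)|+\sum_{l=1}^L\frac1m\sum_{i\in I}|\pi f(x_i+lt)| . \tag{14}$$
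We average (14) over the ball $|t|\le h'$ and bound the last three terms.

The class $\pi(\nabla_t\mathcal W)$ is VC-subgraph of index at most $\dim\mathcal W+2$. The entropy integral bound (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6) gives
$$\mathbb E_\xi Z_t\lesssim\big((\dim\mathcal W+2)/m\big)^{1/2}\lesssim m^{-\eta/4}.$$
By Markov's inequality, the average of $Z_t$ is at most $m^{-\eta/8}$ with high probability. This event does not depend on $f$.

Next, $|\widehat{\nabla_tf_1}|\lesssim\min\{1,h'|\omega|\}^L|\widehat{f_1}|$, and a cube of side $h'$ contains at most one $x_i$ with $i\in I$. So (13) at scale $h'$ gives
$$\frac1m\sum_{i\in I}|\nabla_tf_1(x_i)|^2\lesssim\frac{(h')^{2s-d}}m\|f_1\|_K^2\lesssim m^{-\eta(2s-d)/d}.$$
The Cauchy–Schwarz inequality then bounds the third term of (14).

Finally, the balls of radius $Lh'$ around the points $x_i$, $i\in I$, are disjoint and lie in $X$. The average of the last term is therefore
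$$\lesssim\frac{\|\pi f\|_{L^1(X)}}{m(h')^d}\le m^{2\eta-\Theta/2}\le m^{-\Theta/4}.$$
Thus (ii) holds with $\epsilon_0=\min\{\eta/8,\ \eta(2s-d)/(2d)\}$. ■
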